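# Drift and the Needle in a Haystack: A Short Proof of Shapiro's Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shapiro (2005) showed that simple UMDA, with population size $N$ and strings of length $L$, never samples the optimum of the needle-in-a-haystack problem with probability $1-O(N^2L/2^L)$. Here "simple" means that the algorithm starts from the uniform distribution and uses neither mutation nor margins. This paper gives a short proof by counting. A sampled string can be new only if it differs from the string sampled just before it, and on a flat landscape the expected number of such changes is bounded by a geometric series. It follows that, for every $N$ and $L$, the needle is found with probability at most $(1+N^2L/2)/2^L$. A separate argument shows that the critical population size is of order $\sqrt{L2^L}$, as Shapiro's simulations suggested. That argument assumes, as his analysis does, that selection leaves a population of equally fit strings unchanged.

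**Keywords**

Estimation of distribution algorithms, UMDA, genetic drift, population sizing, needle-in-a-haystack problem.

## 1 Introduction

An estimation of distribution algorithm (EDA) searches by sampling from a probability model and refitting the model to the better samples. Because the sample is finite, refitting loses diversity even when all the samples are equally good. This effect is called drift. If nothing opposes it, the algorithm can stop producing new strings long before it has seen the optimum.

The clearest example is the needle-in-a-haystack problem, where the fitness gives no guidance until the optimum has been sampled. Theorem 1 of Shapiro (2005) concerns the univariate marginal distribution algorithm (UMDA) on this problem, with a uniform start and without mutation or margins. It states that if $N^2L2^{-L}\to0$, then with probability $1-O(N^2L/2^L)$ the needle is never sampled, however long the algorithm runs.

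The purpose of this paper is to prove that theorem more simply. The original proof follows the probability model to fixation. We count the distinct strings which the algorithm ever produces. The resulting proof takes three paragraphs, uses no outside result, and gives an explicit bound for all $N$ and $L$.

Section 2 describes the algorithm and earlier work, and section 3 states the results. The short proof is in appendix A. Appendix B, on which that proof does not depend, locates the critical population size when selection leaves equally fit populations unchanged.

## 2 Theoretical Issues involving UMDA

A string is a binary vector of length $L$, and its coordinates are called sites. Angled brackets $\langle\cdot\rangle$ denote expectation. In the needle problem one string $\mathbf z$ has fitness 1 and all others have fitness 0. On the flat landscape every string has fitness 0.

UMDA is due to Mühlenbein and Paaß (1996). We use the version studied by Shapiro (2005).

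- Set $\gamma_i(0)=1/2$ for $i=1,\dots,L$.
- For $t=0,1,2,\dots$:
  - **Sampling step:** draw a list $D$ of $N$ strings, called generation $t$. Given $\gamma(t)$, all bits are independent, and a bit at site $i$ is 1 with probability $\gamma_i(t)$.
  - **Selection step:** form a list $D_s$ of $N$ strings, chosen uniformly from the members of $D$ whose fitness is at least the mean.
  - **Learning step:** let $\gamma_i(t+1)$ be the fraction of entries of $D_s$ with a 1 at site $i$.

When all members of $D$ are equally fit, the selection step can be read in two ways. Shapiro's analysis takes $D_s=D$ (his equation (15)). His pseudocode can also be read as making $N$ independent uniform draws from $D$. Theorem 1 below covers both readings. What matters is that the positions of $D$ used to fill $D_s$ are then independent of the strings.

The proof in Shapiro (2005) splits the run at a time $t$. Before that time, the algorithm is compared with random search. At that time, Markov's inequality, with an auxiliary parameter $\epsilon$, is applied to the variance of the model. The bound on the variance is converted into a bound on one frequency, and this into a probability of fixation in the next step. Finally $t$ is optimised, and the resulting product is estimated asymptotically. Shapiro (2006) extended the law of diversity loss, and its consequence for the needle, to a class of models with dependencies.

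Later work has described drift at a neutral site more precisely. Friedrich et al. (2016) studied its effect on a general class of univariate EDAs. Doerr and Zheng (2020) proved that the expected fixation time of a neutral site in UMDA is of the order of the selected population size. The survey of Krejca and Witt (2020) quotes Shapiro's $\Omega(2^{L/2}/\sqrt L)$ as the rigorous bound on the population size for the needle.

Two ingredients of our proof are known, although both are proved again here. The first is the loss of diversity by a factor $1-1/N$ per generation. This goes back to Wright (1931) and is also the basis of Shapiro's proof. We derive it by the common-parent argument of population genetics (Malécot, 1948).

The second is to replace the run on the needle by a run which ignores fitness, and then to use symmetry. Doerr (2020, theorem 1.5.3) does this to show that each sample is uniformly distributed, and takes a union bound over a finite number of samples; see also Doerr (2021). Over an infinite run that union bound diverges. It can be combined with a bound on the fixation time, but this again requires a cut-off time and a tail estimate.

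The step added here is to sum only over samples which differ from their predecessors. That sum converges over the whole run. We have not seen it used for this problem.

## 3 Drift and Scaling in the Needle Problem

Let $T$ be the first generation which contains the needle, with $T=\infty$ if there is none.

### 3.1 The probability of never finding the needle

The following is Shapiro's theorem with an explicit error term.

**Theorem 1** *For all $N,L\ge1$, every needle, and either reading of the selection step, the algorithm of section 2 satisfies*

$$\operatorname{prob}(T=\infty)\;\ge\;B(N,L):=1-\frac{1+N^2L/2}{2^L}. \tag{1}$$

*In particular, $B(N,L)=1-O(N^2L/2^L)$.*

The proof is in appendix A, and its idea is as follows. A run on the flat landscape favours no string. The chance that it ever meets the needle is therefore the expected fraction of the search space which it visits. Read in order, its samples form a walk on the hypercube. The expected length of a step is at most $L/2$ at first, and this bound shrinks by the factor $1-1/N$ after every $N$ steps. The whole infinite walk thus has expected length at most $N^2L/2$, so it visits few points.

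There is no parameter to choose and no asymptotic estimate to make. The proof does not even use the fact that the model fixates.

### 3.2 The critical population size

Theorem 1 shows failure when $N$ is small compared with $\sqrt{2^L/L}$. Shapiro's simulations placed the transition at $\sqrt{L2^L}$, which is larger by a factor $L$. With some further work, the counting argument and two moment estimates confirm the simulations.

**Theorem 2** *Consider the algorithm of section 2, with $D_s=D$ whenever all members of $D$ are equally fit. Let $L\to\infty$ with $N=N(L)$. Then*

$$\operatorname{prob}(T<\infty)\to\begin{cases}0&\text{if } N/\sqrt{L2^L}\to0,\\[2pt] 1&\text{if } N/\sqrt{L2^L}\to\infty.\end{cases} \tag{2}$$

The proof is in appendix B. Informally, one frequency takes about $N$ generations to change appreciably. The probability of sampling the needle is a product of $L$ independent frequencies, so it typically starts to collapse after only $N/L$ generations. This leaves about $N^2/L$ useful samples, to be compared with $2^L$.

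## 4 Conclusions and Future Work

Simple UMDA fails on the needle because drift limits how much of the search space it will ever see. On a flat landscape it produces at most $1+N^2L/2$ distinct strings on average, and Shapiro's theorem follows from this by symmetry.

Two questions are left open here. One is the limiting probability of success when $N/\sqrt{L2^L}$ tends to a positive constant. The other is the critical population size for models which learn dependencies, since the proof of theorem 2 relies on the independence of the sites.

## A Proof of theorem 1

**Proof:** Run the algorithm forever on the flat landscape. Let $\mathbf x^1,\mathbf x^2,\dots$ be all the sampled strings in order, generation after generation, and let $V$ be the set of strings which occur. With the same random choices, the run on the needle $\mathbf z$ agrees with this run up to and including the first generation containing $\mathbf z$. Hence $\operatorname{prob}(T<\infty)=\operatorname{prob}(\mathbf z\in V)$. Exchanging 0 and 1 at any site does not change the distribution of the flat run, so this probability is the same for all $2^L$ strings $\mathbf z$. Summing over $\mathbf z$ gives

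$$\operatorname{prob}(T<\infty)=2^{-L}\langle|V|\rangle. \tag{3}$$

Fix a site $i$. We claim that the strings in any two given positions of generation $t$ differ at this site with probability at most

$$d_t=\tfrac12\,(1-1/N)^t .$$

This is clear for $t=0$. Sampling a bit with frequency $\gamma_i(t+1)$ is the same as copying it from a uniformly random entry of $D_s$. The bit is thus copied from a position in generation $t$ which is chosen independently of the strings there. Two members of generation $t+1$ copy from the same entry of $D_s$ with probability $1/N$, and then they agree. Otherwise, by induction, they differ with probability at most $d_t$. This proves the claim.

Now let $\mathbf x^k$ be one of the $N$ strings of generation $t$. It differs from $\mathbf x^{k+1}$ at site $i$ with probability at most $d_t$, because the bit of $\mathbf x^{k+1}$ either belongs to generation $t$ or is copied from it as above. Apart from $\mathbf x^1$, a string can be new only if it differs from its predecessor at one of the $L$ sites. Therefore

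$$\langle|V|\rangle\;\le\;1+\sum_{k\ge1}\operatorname{prob}\left(\mathbf x^{k+1}\ne\mathbf x^k\right)\;\le\;1+NL\sum_{t\ge0}d_t\;=\;1+\frac{N^2L}{2}. \tag{4}$$

Equations (3) and (4) give (1). □

**Remark.** No probability exceeds 1, so $Ld_t$ may be replaced by $\min(1,Ld_t)$ in (4). For $L\ge2$ this gives

$$\langle|V|\rangle\le1+N+N\int_0^\infty\min\left(1,\tfrac L2e^{-s/N}\right)ds=1+N+N^2\left(1+\ln\tfrac L2\right).$$

The error term in theorem 1 thus improves to $O(N^2\log L/2^L)$.

## B Proof of theorem 2

**Proof:** Put $a=N^2/(L2^L)$ and $r=1-1/N$. As in appendix A, we work with the flat run, and by symmetry we take $\mathbf z$ to be the string of all ones.

Since $D_s=D$, the sites evolve independently, and given the past, $N\gamma_i(t+1)$ is binomial with parameters $N$ and $\gamma_i(t)$. The binomial mean shows that each $\gamma_i(t)$ is a martingale. Hence so is

$$p_t=\prod_{i=1}^L\gamma_i(t),$$

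which is the probability that the model at time $t$ assigns to $\mathbf z$. It starts at $p_0=2^{-L}$. The binomial variance gives, by induction,

$$\langle\gamma_i(t)\,[1-\gamma_i(t)]\rangle=r^t/4. \tag{5}$$

*The case $a\to0$.* Let $b=\lceil N/L\rceil$ and $t_1=L^2b\ge LN$. Apply the argument of (3) and (4) only to the strings which first occur in generation $t_1$ or later. Their predecessors lie in generation $t_1-1$ or later, so

$$\operatorname{prob}(t_1\le T<\infty)\le2^{-L}NL\sum_{t\ge t_1-1}d_t\le aL^2e^{1-L}\to0. \tag{6}$$

For the earlier generations we use the square root of a frequency, which is also the potential used by Doerr and Zheng (2020). Write $\gamma=\gamma_i(t)$. Since $\gamma$ and $1-\gamma$ have the same distribution, two applications of Jensen's inequality and equation (5) give

$$4\langle\sqrt\gamma\rangle^2=\left\langle\sqrt\gamma+\sqrt{1-\gamma}\right\rangle^2\le1+2\left\langle\sqrt{\gamma(1-\gamma)}\right\rangle\le1+r^{t/2}.$$

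At $t=jb$ we have $r^{t/2}\le e^{-j/(2L)}$. By the independence of the sites and the inequality $e^{-u}\le1-\min(u,1)/2$ for $u\ge0$,

$$\left\langle\sqrt{p_{jb}}\right\rangle\le2^{-L/2}\left(\frac{1+e^{-j/(2L)}}2\right)^{L/2}\le2^{-L/2}e^{-\min(j,2L)/16}. \tag{7}$$

Divide the first $t_1$ generations into $L^2$ blocks of length $b$, with block $j$ starting at generation $jb$. Given the generations before block $j$, the expected number of copies of $\mathbf z$ in that block is $Nb\,p_{jb}$, by the martingale property. The conditional probability that the block contains $\mathbf z$ is therefore at most $\min(1,Nb\,p_{jb})\le\sqrt{Nb\,p_{jb}}$. Summing over the blocks and using (7),

$$\operatorname{prob}(T<t_1)\le\sqrt{Nb\,2^{-L}}\left(\sum_{j\ge0}e^{-j/16}+L^2e^{-L/8}\right).$$

The bracket is bounded, and $Nb\,2^{-L}\le a+N2^{-L}=a+\sqrt{aL2^{-L}}\to0$. Together with (6), this proves the first case.

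*The case $a\to\infty$.* Let $m=\lfloor N/(L\sqrt a)\rfloor$. By (5), $\langle\gamma_i(m)^2\rangle=(2-r^m)/4\le(1+m/N)/4$. Hence

$$\operatorname{Var}(p_m)\le4^{-L}\left(e^{Lm/N}-1\right)\le4^{-L}\left(e^{1/\sqrt a}-1\right).$$

The Kolmogorov–Doob inequality (Doob, 1953) states that a square-integrable martingale $M_t$ with constant $M_0$ satisfies $\operatorname{prob}(\max_{t\le m}|M_t-M_0|\ge c)\le\operatorname{Var}(M_m)/c^2$ for $c>0$. Taking $M_t=p_t$ and $c=2^{-L-1}$ gives

$$\operatorname{prob}\left(\min_{t\le m}p_t<2^{-L-1}\right)\le4\left(e^{1/\sqrt a}-1\right). \tag{8}$$

Let $A_t$ be the event that $p_t\ge2^{-L-1}$ and generation $t$ does not contain $\mathbf z$. Given the earlier generations, $A_t$ has probability at most $\exp(-N2^{-L-1})$. So $A_0,\dots,A_m$ all occur with probability at most $\exp(-(m+1)N2^{-L-1})\le e^{-\sqrt a/2}$. If $T>m$, then either all these events occur or the event in (8) does. Thus

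$$\operatorname{prob}(T=\infty)\le e^{-\sqrt a/2}+4\left(e^{1/\sqrt a}-1\right)\to0,$$

which proves the second case. □

## References

Doerr, B. (2020). Probabilistic tools for the analysis of randomized optimization heuristics. In Doerr, B. and Neumann, F., editors, *Theory of Evolutionary Computation*, pages 1–87. Springer. Also arXiv:1801.06733.

Doerr, B. (2021). Runtime analysis of evolutionary algorithms via symmetry arguments. *Information Processing Letters*, 166:106064. Also arXiv:2006.04663.

Doerr, B. and Zheng, W. (2020). Sharp bounds for genetic drift in estimation of distribution algorithms. *IEEE Transactions on Evolutionary Computation*, 24(6):1140–1149. Also arXiv:1910.14389.

Doob, J. L. (1953). *Stochastic Processes*. Wiley.

Friedrich, T., Kötzing, T., and Krejca, M. S. (2016). EDAs cannot be balanced and stable. In *Proceedings of GECCO 2016*, pages 1139–1146. ACM.

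Krejca, M. S. and Witt, C. (2020). Theory of estimation-of-distribution algorithms. In Doerr, B. and Neumann, F., editors, *Theory of Evolutionary Computation*. Springer. Also arXiv:1806.05392.

Malécot, G. (1948). *Les mathématiques de l'hérédité*. Masson.

Mühlenbein, H. and Paaß, G. (1996). From recombination of genes to the estimation of distributions I. Binary parameters. In *Parallel Problem Solving from Nature IV*, pages 178–187. Springer.

Shapiro, J. L. (2005). Drift and scaling in estimation of distribution algorithms. *Evolutionary Computation*, 13(1):99–123.

Shapiro, J. L. (2006). Diversity loss in general estimation of distribution algorithms. In *Parallel Problem Solving from Nature IX*, pages 92–101. Springer.

Wright, S. (1931). Evolution in Mendelian populations. *Genetics*, 16(2):97–159.
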